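# The Exponential Cost of Black-Box Merit Function Minimization for Complementarity Problems with Uniform P-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear complementarity problem with a smooth uniform $P$-function can be solved by finding a stationary point of the Fischer–Burmeister merit function or of the implicit Lagrangian, just as in the strongly monotone case. We ask what this costs for a black-box minimization method. Such a method may be randomized and sees the merit function near every point it visits, but it does not see the underlying mapping. For 1-Lipschitz uniform $P$-functions with modulus $1/\kappa$, we show that reducing the merit value by a factor $\epsilon$ takes $e^{\Theta(\kappa)}\log(1/\epsilon)$ queries in the worst case over all dimensions. For every $q<2$, merely halving it can require $\Omega(q^n)$ queries in dimension $n$. This happens for infinitely differentiable mappings with $\kappa=O(n)$, the smallest order possible. In contrast, polynomially many merit values suffice in expectation for Lipschitz strongly monotone mappings, smooth or not. They also suffice for uniform $P$-functions when the Lipschitz constant of the Jacobian and the initial merit value are polynomially bounded.

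**Mathematics Subject Classifications (2020).** 90C33, 90C60, 90C56.

**Key words:** Nonlinear complementarity problem, merit function, uniform $P$-function, strongly monotone function, oracle complexity.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous in the Euclidean norm $\|\cdot\|$. The nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

Multiplying $F$ by a positive number does not change (1), so we take the Lipschitz constant to be 1. We write $\mathcal P(n,\kappa)$ for the class of 1-Lipschitz uniform $P$-functions with modulus $1/\kappa$, that is, those satisfying

$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge \|x-y\|^2/\kappa\qquad\text{for all }x,y .$$

A 1-Lipschitz mapping that is strongly monotone with modulus $\lambda$ belongs to $\mathcal P(n,n/\lambda)$. In particular, the identity has $\kappa=n$.

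Two merit functions turn (1) into an unconstrained minimization problem. The implicit Lagrangian of Mangasarian and Solodov [14] is $M_\alpha(x)=\sum_i N_\alpha(x_i,F_i(x))$, where $\alpha>1$ and

$$N_\alpha(a,b)=ab+\frac1{2\alpha}\left[(a-\alpha b)_+^2-a^2+(b-\alpha a)_+^2-b^2\right].$$

The function studied by Geiger and Kanzow [8], which is built on Fischer's NCP-function [4], is

$$Q(x)=\frac12\sum_{i}\left(\sqrt{x_i^2+F_i(x)^2}-x_i-F_i(x)\right)^2 .$$

Both are nonnegative and vanish exactly at the solutions of (1). The following results appear in Jiang [9]. Case (ii) for $Q$ is due to Jiang and Qi [10].

**PROPOSITION 1.** *Every stationary point of $M_\alpha$ or $Q$ solves the NCP if $F$ is (i) directionally differentiable and strongly monotone, or (ii) a differentiable uniform $P$-function.*

Jiang also proved that the level sets are compact, and he suggested that the NCP can therefore be handed to any unconstrained minimization method. From this point of view, hypotheses (i) and (ii) serve equally well. We ask whether they also lead to a comparable amount of work.

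To make the question precise, we use the model of Nemirovski and Yudin [18]. A *local method* for a function $f$ chooses points, called *queries*, one after another. At each query it is told the germ of $f$, which includes the value and all derivatives or generalized derivatives. Each choice may depend on the earlier answers and on a random seed, and computation is free. A local method for $Q$ or $M_\alpha$ is not told $F$. Gradient, quasi-Newton, trust region, bundle, sampling and direct search methods applied to the merit function all belong to this model.

Later work has mostly weakened the hypotheses of Proposition 1. See [2, 3] for smooth mappings and [5, 19] for nonsmooth ones. Li, Meng and Yang [13] proved linear convergence of a descent method for nonsmooth problems under a restricted form of strong monotonicity.

The closest lower bounds are those of Kornowski and Shamir [12] and Kornowski, Padmanabhan and Shamir [11]. They show that local methods can need exponentially many queries on general Lipschitz functions, in [11] even when every nearly stationary point is a global minimizer. Their functions are not required to have any complementarity structure, and this structure matters: Proposition 5 below excludes such behaviour under strong monotonicity. For unique sink orientations, a combinatorial model of $P$-matrix problems that has no condition number, an $n^{\Omega(\log n)}$ lower bound was recently proved in [1]. We know of no earlier lower bound for minimizing the merit functions of well-conditioned uniform $P$-functions.

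In this note we show that the two hypotheses are exponentially far apart. Section 2 gives estimates for the residual mapping and shows that $\kappa\ge n/13$ always holds. Section 3 proves the main result: for each $q<2$, a local method needs at least a constant times $q^n\log(1/\epsilon)/\log n$ queries, for large $n$, to reduce the merit value by a factor $\epsilon$ on smooth members of $\mathcal P(n,O(n))$. This holds for a wide class of merit functions. Section 4 shows that the resulting bound $e^{\Omega(\kappa)}\log(1/\epsilon)$ is sharp for $Q$ and $M_\alpha$, up to the constant in the exponent, and gives the contrasting polynomial bounds.

## 2. The Residual Mapping

Given $\rho:\mathbb R^2\to\mathbb R$, put

$$R_i(x)=\rho(x_i,F_i(x)),\qquad P(x)=\|R(x)\|^2,\qquad p(x)=\|R(x)\| .$$

We use two conditions on $\rho$. The lower bound needs only the first.

**(A)** $\rho$ is nondecreasing in each argument and vanishes exactly where $a\ge0$, $b\ge0$, $ab=0$. It is $C^1$ near $(1,0)$, with $\nabla_b\rho(1,0)=1$.

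**(B)** $\rho$ is positively homogeneous of degree one. Away from the origin it is $C^1$ with nonzero gradient. The gradient of $\rho^2$ is Lipschitz on $\mathbb R^2$.

**LEMMA 1.** *Each of $Q$ and $M_\alpha$ is a positive multiple of a function $P$ whose $\rho$ satisfies (A) and (B) and is $C^\infty$ near $(1,0)$.*

*Proof.* For $Q$, take $\rho=a+b-\sqrt{a^2+b^2}$. The Hessian of $\rho^2$ is homogeneous of degree zero and hence bounded. The other properties are immediate.

For $M_\alpha$, take

$$\rho=\operatorname{sgn}(\min\{a,b\})\,\big(2\alpha N_\alpha/(\alpha^2-1)\big)^{1/2}.$$

Then $\rho=b$ near the positive $a$-axis and $\rho=a$ near the positive $b$-axis. At all other nonzero points $N_\alpha>0$, so $\rho$ is $C^1$, and $\nabla\rho\neq0$ by Euler's identity. Finally,

$$\nabla_bN_\alpha=\min\{a,\alpha b\}-\min\{a,b/\alpha\}$$

is Lipschitz, and it either vanishes or has the sign of $\min\{a,b\}$. The same holds for $\nabla_aN_\alpha$ by symmetry. □

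Under (A) and (B), the partial derivatives of $\rho$ are nonnegative. Away from the origin their sum lies in some interval $[c_0,\Lambda/2]$ with $c_0>0$. Integration along segments gives

$$R(x)-R(y)=D_a(x-y)+D_b(F(x)-F(y)), \tag{2}$$

where the diagonal matrices $D_a,D_b$ satisfy

$$D_a\ge0,\qquad D_b\ge0,\qquad c_0I\le D_a+D_b\le(\Lambda/2)I. \tag{3}$$

If $d_if_i\ge0$, then $|(D_ad+D_bf)_i|\ge c_0\min\{|d_i|,|f_i|\}$. Hence, as in the usual error bound argument [15],

$$\|D_ad+D_bf\|_\infty\,\max\{\|d\|_\infty,\|f\|_\infty\}\ \ge\ c_0\max_i d_if_i . \tag{4}$$

**LEMMA 2.** *Suppose (A) and (B) hold and $F\in\mathcal P(n,\kappa)$. Then*

*(i) $R$ is a homeomorphism of $\mathbb R^n$, and $(c_0/\kappa)\|x-y\|\le\|R(x)-R(y)\|\le\Lambda\|x-y\|$;*

*(ii) $\kappa\ge n/13$, and $|\det\nabla R(x)|\ge (c_0n/(13e\kappa))^n$ for almost every $x$.*

*Proof.* The inequalities in (i) follow from (2)–(4). The range of $R$ is closed by the lower bound and open by invariance of domain.

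For (ii), take a point where $M=\nabla F(x)$ and $A=\nabla R(x)$ exist. Passing to the limit in (2) and (4) gives

$$\|Ad\|_\infty\max\{\|d\|_\infty,\|Md\|_\infty\}\ge c_0\|d\|^2/\kappa. \tag{5}$$

Let $\sigma_k>0$ be the $k$-th smallest singular value of $A$. Choose a $k$-dimensional subspace $V$ on which $\|Ad\|\le\sigma_k\|d\|$. The injective linear map $d\mapsto(d,Md,Ad/\sigma_k)$ has norm at most $\sqrt3$ on $V$.

Vaaler's theorem [20] states that every section of a cube $[-1,1]^N$ by a $k$-dimensional linear subspace has volume at least $2^k$. Therefore the set

$$\{d\in V:\ \|d\|_\infty\le1,\ \|Md\|_\infty\le1,\ \|Ad\|_\infty\le\sigma_k\}$$

has volume at least $(4/3)^{k/2}$. A ball of radius $t$ in $V$ has volume at most $(2\pi et^2/k)^{k/2}$, so the set contains a vector with $\|d\|^2\ge k/13$.

Now (5) gives $\sigma_k\ge c_0k/(13\kappa)$, and the determinant bound follows from $n!\ge(n/e)^n$. For $k=n$, the same vector gives $1\ge\max_id_i(Md)_i\ge n/(13\kappa)$. □

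For $0<\gamma\le1$, call a matrix $M$ *$\gamma$-regular* if its Euclidean and $\ell_\infty$ operator norms are at most $1/\gamma$ and

$$\max_id_i(Md)_i\ge\gamma\|d\|_\infty^2\qquad\text{for all }d.$$

If $M$ is $\gamma$-regular and both norms of $E$ are at most $\gamma/2$, then $M+E$ is $(\gamma/2)$-regular.

**LEMMA 3.** *Suppose $H:\mathbb R^n\to\mathbb R^n$ is $C^1$ and all its Jacobians are $\gamma$-regular. Then $H$ is $(1/\gamma)$-Lipschitz and is a uniform $P$-function with modulus $\gamma^3/(16n)$. In particular, $H$ is injective.*

*Proof.* The Lipschitz bound is clear. We use the theorem of Gale and Nikaido [7] in the form given in [16]: if every Jacobian of a differentiable mapping $\tilde H$ on $\mathbb R^n$ is a $P$-matrix, then $\max_i(x_i-y_i)(\tilde H_i(x)-\tilde H_i(y))>0$ for $x\ne y$.

Let $d=x-y$ and $\Delta=\|d\|_\infty=|d_k|>0$. Obtain $d'$ from $d$ by setting to zero the entries of absolute value less than $\gamma^2\Delta/4$. Put $s=\operatorname{sgn}d'$ and $\tilde H(u)=H(u)-(\gamma/2)s_ku_k\,s$.

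The subtracted linear map has $\ell_\infty$ norm $\gamma/2$, so the Jacobians of $\tilde H$ are $P$-matrices. Hence some index $i$ satisfies $d_i'\neq0$ and

$$s_i\,(H_i(y+d')-H_i(y))>\gamma\Delta/2 .$$

Since $|H_i(x)-H_i(y+d')|\le\gamma\Delta/4$, we obtain

$$d_i(H_i(x)-H_i(y))\ge\gamma^3\Delta^2/16\ge\gamma^3\|d\|^2/(16n).\qquad\square$$

## 3. The Lower Bound

Fix $q\in(1,2)$ and a function $\rho$ satisfying (A). In this section, $c$ and $C$ denote positive constants that depend only on $q$ and $\rho$, and $\mathbf 1$ is the vector of ones. By the entropy bound for binomial sums, we can fix $\delta\in(0,1/2)$ such that

$$2^{-n}\sum_{k\le\delta n}\binom nk\le q^{-n}\qquad\text{for all }n. \tag{6}$$

We first construct a uniform $P$-function $G$ with its zero at $-\mathbf 1$. In most orthants, away from the coordinate hyperplanes, its squared norm will be $\sum_j(1+|z_j|)^2$. This expression does not reveal which orthant contains the zero.

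The idea is to transfer the gain obtained by decreasing one coordinate to the components with larger coordinates. The transfer runs essentially in one direction, and this preserves the $P$-property. The formula is a smoothed relative of the serial cost sharing rule of Moulin and Shenker [17].

**LEMMA 4.** *There is $\eta_0>0$, depending only on $q$, such that for every $n$ and every $\eta\in(0,\eta_0]$ some $C^\infty$ mapping $G:\mathbb R^n\to\mathbb R^n$ has the following properties.*

*(i) Every Jacobian $M=\nabla G(z)$ satisfies $|M_{ij}|\le C(I_{ij}+1/n)$, and there are weights $\omega_j=\omega_j(z)\in[c,C]$ with*

$$M_{ii}\omega_i-\sum_{j\ne i}|M_{ij}|\omega_j\ge c\qquad\text{for all }i. \tag{7}$$

*(ii) $\|G(z)-z\|_\infty\le C$ and $\|G(z)-\nabla G(z)z\|_\infty\le C$.*

*(iii) If $\min_j|z_j|\ge2$, then $G(z)=z+\operatorname{sgn}z$. If $\|z+\mathbf 1\|_\infty\le1/4$, then $G(z)=z+\mathbf 1$. If $\|z\|_\infty\le1/10$, then $G(z)>0$ and $\|G(z)\|^2<2n$.*

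*(iv) If $\min_j|z_j|\ge\eta$ and at least $\delta n$ coordinates of $z$ are positive, then*

$$\|G(z)\|^2=\sum_j(1+|z_j|)^2 .$$

*Proof. Construction.* Let $\eta\le1/10$ and $\sigma=\eta^2$. Choose $C^\infty$ functions of one variable as follows.

- $\chi$ is nondecreasing, vanishes on $(-\infty,-\sigma]$, and satisfies $\chi(t)+\chi(-t)=1$.
- $\varphi\ge\delta/2$, $0\le\varphi'\le1$, and $\varphi(t)=t$ for $t\ge\delta$. In particular, $\varphi(t)\ge t$.
- $1\le r_0'\le4$, with $r_0(t)=t-1$ for $t\le-2$ and $r_0(t)=t+1$ for $t\ge-5/4$.
- $r=r_0$ outside $(-\eta,\eta)$, $1/2\le r'\le K$, and $r'=K$ on $[-\sigma,\sigma]$.

The constant $K\ge4$ is fixed below. The function $r$ exists when $\eta$ is small enough in terms of $K$.

Put $\ell(t)=\int_{-1/2}^0\chi(\tau-t)\,d\tau$. This function is nonincreasing and 1-Lipschitz. It vanishes for $t\ge\sigma$ and equals $-t$ on $[-1/2+\sigma,-\sigma]$. Define

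$$v(t)=\frac{(1-t)^2-r_0(t)^2}{\ell(t)}\quad(t\le-1/4),\qquad v(t)=4\quad(t\ge-1/4).$$

The two formulas agree near $-1/4$. The function $v$ is smooth and nonnegative, and it vanishes for $t\le-2$. Both $v$ and $|v'|$ are bounded by an absolute constant. By construction,

$$r(t)^2+v(t)\ell(t)=(1+|t|)^2\qquad\text{for }|t|\ge\eta. \tag{8}$$

For $z\in\mathbb R^n$ and $\tau\in[-1/2,0]$, let

$$w_j=\chi(z_j-\tau),\qquad N=\frac1n\sum_jw_j,\qquad g=\frac{\sum_jv(z_j)(1-w_j)}{n\,\varphi(N)},\qquad \Gamma_i(z)=\int_{-1/2}^0w_i\,g\,d\tau .$$

Then $0\le\Gamma_i\le C$, and $\Gamma_i=0$ when $z_i\le-1/2-\sigma$. Hence the formula

$$G_i(z)=\begin{cases}r(z_i),&z_i\le-3/4,\\[2pt] \sqrt{r(z_i)^2+\Gamma_i(z)},&z_i\ge-3/4,\end{cases}$$

defines a $C^\infty$ mapping. In the second case $G_i\ge r(z_i)\ge1/4$ and $r(z_i)/G_i\ge c$.

*Proof of (iii) and (iv).* Summing over $i$, we get

$$\|G(z)\|^2=\sum_jr(z_j)^2+\int_{-1/2}^0\frac{N}{\varphi(N)}\sum_jv(z_j)(1-w_j)\,d\tau\ \le\ \sum_j\big[r(z_j)^2+v(z_j)\ell(z_j)\big].$$

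Under the hypothesis of (iv), $N\ge\delta$ for every $\tau$. Equality then holds, and (8) gives (iv).

If $\|z\|_\infty\le1/10$, each bracket is at most $1.21+0.4<2$. If all $|z_j|\ge2$, then $g=0$. The rest of (iii) follows from the definition of $G$.

*Proof of (i).* Differentiation gives $\nabla_j\Gamma_i=a_iI_{ij}-b_{ij}+b'_{ij}$, where

$$a_i=\int\chi'(z_i-\tau)\,g\,d\tau,\qquad b_{ij}=\frac1n\int w_i\,\chi'(z_j-\tau)\,\frac{v(z_j)+g\,\varphi'(N)}{\varphi(N)}\,d\tau,$$

$$b'_{ij}=\frac{v'(z_j)}n\int\frac{w_i(1-w_j)}{\varphi(N)}\,d\tau .$$

All integrals are over $[-1/2,0]$. There is a constant $C_1\ge1$, independent of $K$, $\eta$ and $n$, such that

$$0\le a_i\le C_1,\qquad0\le b_{ij}\le \frac{C_1}n,\qquad|b'_{ij}|\le\frac{C_1}n\min\{1,(z_i-z_j+2\sigma)_+\}.$$

Inspection of the integrands shows that

$$b_{ij}=b'_{ij}=0\quad\text{unless}\quad-2\le z_j\le\min\{\sigma,z_i+2\sigma\}. \tag{9}$$

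Integrating the $\tau$-derivative of $w_ig$ gives

$$a_i-\sum_jb_{ij}=(w_ig)\big|_{\tau=-1/2}-(w_ig)\big|_{\tau=0}. \tag{10}$$

The right-hand side is nonnegative when $z_i\le-\sigma$.

Now fix $K=32C_1$. Take $\eta_0$ so small that $r$ exists and $e^{2K\sigma}\le1+1/K$ for all $\eta\le\eta_0$. The entrywise bound in (i) follows from the estimates above. Choose the weights

$$\omega_j=\exp(K\max\{z_j,-2\})\quad(z_j\le\sigma),\qquad\omega_j=K\quad(z_j>\sigma).$$

If $z_i\le-3/4$, the only nonzero entry in row $i$ is $M_{ii}=r'(z_i)$, and (7) holds. For the other rows put

$$\Xi_i=a_i-\sum_j(b_{ij}+|b'_{ij}|)\,\omega_j/\omega_i .$$

We claim that $\Xi_i\ge-r(z_i)r'(z_i)$. Note that $r(z_i)r'(z_i)\ge1/8$.

*Case 1: $-3/4<z_i\le-\sigma$.* By (9), the terms that occur have $\omega_j/\omega_i=e^{-K(z_i-z_j)}\le1+1/K$. Also,

$$\max_t\,(t+2\sigma)_+e^{-Kt}=e^{2K\sigma}/(eK)\le1/K .$$

Together with (10), this gives $\Xi_i\ge-2C_1/K=-1/16$.

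*Case 2: $|z_i|\le\sigma$.* The terms that occur have $\omega_j/\omega_i\le2$. Thus $\Xi_i\ge-4C_1=-K/8$, while $r(z_i)r'(z_i)\ge K/4$.

*Case 3: $z_i>\sigma$.* The terms that occur have $\omega_j/\omega_i\le2/K$. Thus $\Xi_i\ge-4C_1/K=-1/8$.

This proves the claim. The left-hand side of (7) is therefore at least

$$\frac{\omega_i}{2G_i}\big(2r(z_i)r'(z_i)+\Xi_i\big)\ge\frac{\omega_i\,r(z_i)r'(z_i)}{2G_i}\ge c .$$

*Proof of (ii).* The functions $r(t)-t$ and $r(t)-tr'(t)$ are bounded by $C$. This gives the first estimate, and also the second for rows with $z_i\le-3/4$. For the other rows,

$$G_i-(\nabla G(z)z)_i=\frac{r(z_i)\big(r(z_i)-z_ir'(z_i)\big)+\Gamma_i-\frac12\sum_jz_j\nabla_j\Gamma_i}{G_i}.$$

This is bounded because $\sum_j|\nabla_j\Gamma_i|\le3C_1$ and $\nabla_j\Gamma_i=0$ unless $|z_j|\le2$. □

The germ of $\|G\|^2$ at the origin would reveal the special orthant, so we must hide the coordinate hyperplanes. Hiding a point of the real line from a local oracle is a device of [11, 12]. We need a version for increasing functions.

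**LEMMA 5.** *Let $J\ge1$ be an integer and let $\eta=8^{-J}/20$. There is a random $C^\infty$ function $\vartheta:\mathbb R\to\mathbb R$, drawn from a finite set, with $1/4\le\vartheta'\le7/4$ and $\vartheta(t)=t$ for $|t|\ge1/10$, that has the following property. A local method for $\vartheta$ finds a point with $|\vartheta(t)|\le2\eta$ within $T$ queries with probability at most $2T/J$.*

*Proof.* Take independent uniform signs $\xi_0,\dots,\xi_{J-1}$. Put

$$l_k=8^{-k}/10,\qquad o_0=0,\qquad o_{k+1}=o_k+\xi_kl_k/4,\qquad I_k=[o_k-l_k,o_k+l_k].$$

Let $\psi$ be a smooth function that equals 1 on $[-1/2,1/2]$, vanishes outside $(-1,1)$, and has $|\psi'|\le3$. Define

$$\vartheta(t)=t-\sum_{k=0}^{J-1}\frac{\xi_kl_k}{4}\,\psi\Big(\frac{t-o_k}{l_k}\Big).$$

The interval $I_{k+1}$ lies in the middle half of $I_k$. So at each point at most one term of the sum has a nonzero derivative, which gives the bounds on $\vartheta'$. On $I_J$ we have $\vartheta(t)=t-o_J$. Hence $|\vartheta(t)|\le2\eta$ exactly when $t\in I_J$.

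Disclose the signs in order, as follows. If $k<J$ signs have been disclosed and the current query lies in $I_k$, disclose $\xi_k$ and repeat. When this process stops, the disclosed signs determine the germ at the query.

The two possible intervals $I_{k+1}$ are disjoint, so each disclosure stops the process with conditional probability at least $1/2$. Thus $T$ queries disclose at most $2T$ signs in expectation. After a query in $I_J$, all $J$ signs have been disclosed. Markov's inequality completes the proof. □

Next we choose the special orthant at random and confine the construction to a ball.

**LEMMA 6.** *There are constants $\gamma\in(0,1/2]$ and $C_2\ge2$, depending only on $q$, with the following property. For every $n$, with $W=C_2\sqrt n$, there are a random vector $s\in\{-1,1\}^n$ and a random $C^\infty$ mapping $H:\mathbb R^n\to\mathbb R^n$, drawn from a finite set, such that*

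*(i) all Jacobians of $H$ are $\gamma$-regular;*

*(ii) $H(u)=u$ for $\|u\|\ge3W$ and $H(u)=u+s$ for $\|u+s\|\le1/4$, while $\|H(0)\|^2<2n$ and $\operatorname{sgn}H(0)=s$;*

*(iii) a local method for $\|H\|^2$ finds a point with $\|H(u)\|^2<n$ within $T$ queries with probability at most $2Tq^{-n}$.*

*Proof.* Choose $J\ge n2^{n+1}$ so large that $\eta=8^{-J}/20\le\eta_0$. Take $G$ and $\vartheta$ from Lemmas 4 and 5. Let $s$ be uniform and independent of $\vartheta$, and put $S=\operatorname{diag}(s)$.

Choose smooth radial functions $\nu(u)\in[\eta,1]$ and $\mu(u)\in[0,1]$, with gradients of norm at most $2/W$, such that

- $\nu=1$ for $\|u\|\le W$ and $\nu=\eta$ for $\|u\|\ge2W$;
- $\mu=1$ for $\|u\|\le2W$ and $\mu=0$ for $\|u\|\ge3W$.

Define

$$y_j=\vartheta(u_j),\qquad z=Sy/\nu,\qquad H(u)=(1-\mu)u+\mu\nu\,SG(z).$$

Statement (ii) follows from Lemma 4(iii).

We have $\nabla H=M+E$, where

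$$M=(1-\mu)I+\mu\,S\,\nabla G(z)\,S\operatorname{diag}(\vartheta'(u_j)),$$

$$E=\big(\nu SG(z)-u\big)\nabla\mu^T+\mu S\big(G(z)-\nabla G(z)z\big)\nabla\nu^T .$$

The absolute row and column sums of $M$ are at most $C$, so both its operator norms are at most $C$. Moreover, $M$ satisfies (7), with a new constant, for the weights $\tilde\omega_j=\omega_j/\vartheta'(u_j)$. Given $d$, an index $i$ that maximizes $|d_i|/\tilde\omega_i$ therefore satisfies $d_i(Md)_i\ge c\|d\|_\infty^2$. Thus $M$ is $2\gamma$-regular for some $\gamma\le1/2$ that does not depend on $C_2$.

By Lemma 4(ii), the two column vectors in the formula for $E$ have $\ell_\infty$ norm at most $C$. Hence both operator norms of $E$ are at most $C\sqrt n/W$, and $\|H(u)-u\|\le C\sqrt n$. Taking $C_2$ large gives (i), together with

$$\|H(u)\|^2\ge n\qquad\text{for }\|u\|\ge W. \tag{11}$$

Call $u$ *blind* if $|y_j|>2\eta$ for all $j$ and $s_jy_j>0$ for at least $\delta n$ indices. The blind points form an open set. By Lemma 4(iii) and (iv), on this set $\|H\|^2$ equals

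$$f(u)=\begin{cases}\sum_j(|y_j|+\nu)^2,&\|u\|\le2W,\\[2pt] \sum_j\big((1-\mu)u_j+\mu(y_j+\eta\operatorname{sgn}y_j)\big)^2,&\|u\|>2W.\end{cases}$$

Since $\nu=1$ for $\|u\|\le W$, this formula and (11) show that $\|H\|^2\ge n$ at every blind point.

Fix the seed of the method and run it on $f$, extending its rules arbitrarily if necessary. The function $f$ does not involve $s$, and its germ at a point is determined by $n$ germs of $\vartheta$. By Lemma 5, the probability that one of the first $T$ queries has some $|y_j|\le2\eta$ is at most $2nT/J\le Tq^{-n}$.

For any $\vartheta$ outside this event, the queries are fixed and $s$ is still uniform. By (6), each query fails to be blind with probability at most $q^{-n}$. So all $T$ queries are blind with probability at least $1-2Tq^{-n}$. In that case, by induction on the queries, the run on $\|H\|^2$ coincides with the run on $f$. This proves (iii). □

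We can now prove the main result.

**PROPOSITION 2.** *Let $\rho$ satisfy (A) and let $1<q<2$. There is a constant $C$, depending only on $\rho$ and $q$, with the following property. For every $n$, every $\epsilon\in(0,1/2]$ and every $T$, and for every randomized local method for $P$, there is a continuously differentiable $F\in\mathcal P(n,Cn)$ such that*

$$\Pr\big[\text{one of the first }T\text{ queries satisfies }P(x)\le\epsilon P(\mathbf 1)\big]\le\Big(4+\frac{16\,T\log(Cn)}{\log(1/\epsilon)}\Big)q^{-n}. \tag{12}$$

*For $Q$ and $M_\alpha$, the mapping $F$ can be taken to be $C^\infty$.*

*Proof.* It suffices to construct one random $F$, drawn from a finite set, for which (12) holds for every deterministic method.

*Step 1: nesting.* Put

$$\beta=\frac1{16W},\qquad m=1+\Big\lfloor\frac{\log(1/(2\epsilon))}{\log\beta^{-2}}\Big\rfloor .$$

Since $\beta^{-2}=256C_2^2n$, we have

$$2\epsilon\le\beta^{2(m-1)},\qquad m\ge\frac{\log(1/\epsilon)}{2\log(256C_2^2n)}. \tag{13}$$

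Take independent copies $(H^l,s^l)$, $l=1,\dots,m$, of the pair in Lemma 6. For $u\in\mathbb R^n$, let $u^1=u$ and $u^{l+1}=(u^l+s^l)/\beta$. Define nested sets by $X_1=\mathbb R^n$ and

$$X_{l+1}=\{u:\|u^l+s^l\|\le1/4\}=\{u:\|u^{l+1}\|\le4W\}\qquad(1\le l<m).$$

Let $U(u)=\beta^{l-1}H^l(u^l)$, where $l\le m$ is the largest index with $u\in X_l$. By Lemma 6(ii), consecutive formulas agree on the shell $3W\le\|u^{l+1}\|\le4W$. Thus $U$ is $C^\infty$ and has $\gamma$-regular Jacobians. Moreover, $U(u)=u$ for $\|u\|\ge3W$, and $\|U(0)\|^2<2n$.

Define the target set

$$X_{m+1}=\{u:\|U(u)\|^2<n\beta^{2(m-1)}\}.$$

Each $H^l$ is injective and maps the ball of radius $1/4$ about $-s^l$ onto the ball of radius $1/4$ about the origin. So for $l<m$ we have $\|U\|>\beta^{l-1}/4\ge\sqrt n\,\beta^{m-1}$ on $X_l\setminus X_{l+1}$. It follows that $X_{m+1}\subset X_m$. For every $l\le m$, the points of $X_{l+1}$ therefore satisfy $\|H^l(u^l)\|^2<n$.

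Run a deterministic local method on $\|U\|^2$, and let $k_l$ be the index of its first query in $X_l$. Condition on the first $l-1$ copies. This determines $k_l$ and the first $k_l$ query points. From then until the first query in $X_{l+1}$, each answer can be computed from one germ of $\|H^l\|^2$. By Lemma 6(iii), for every integer $T'\ge1$,

$$\Pr[k_l<\infty,\ k_{l+1}-k_l<T']\le2T'q^{-n}.$$

Take $T'=\lceil2T/m\rceil$. If $k_{m+1}\le T$, then at least $m/2$ of these $m$ events occur. Markov's inequality gives

$$\Pr[k_{m+1}\le T]\le4T'q^{-n}\le(4+8T/m)\,q^{-n}. \tag{14}$$

*Step 2: passage to the NCP.* Condition (A) implies $\nabla\rho(1,0)=(0,1)$. By the implicit function theorem, for $(a,t)$ near $(1,0)$ the equation $\rho(a,b)=t$ has a $C^1$ solution $b=t+\zeta(a,t)$ with $\nabla\zeta(1,0)=0$.

Compose each argument of $\zeta$ with a smooth 1-Lipschitz truncation that is the identity near the base point. We obtain $h_0\in(0,1)$ and a $C^1$ function $b$ on $\mathbb R^2$ such that

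$$|\nabla_ab|\le\gamma^2/6,\qquad|\nabla_tb-1|\le\gamma^2/6,\qquad\rho(a,b(a,t))=t\ \text{ for }|a-1|,|t|\le h_0 .$$

If $\rho$ is $C^\infty$ near $(1,0)$, then $b$ can be taken to be $C^\infty$. Put $\theta=\gamma/2$ and $h=h_0/(4W)$, and define

$$V(x)=\theta h\,U\Big(\frac{x-\mathbf 1}h\Big),\qquad F_i(x)=b(x_i,V_i(x)).$$

Both operator norms of $\theta^{-1}\nabla F-\nabla U$ are at most $(\gamma^2/6)(1/\theta+1/\gamma)=\gamma/2$. Hence the Jacobians of $F/\theta$ are $\theta$-regular. Lemma 3 gives $F\in\mathcal P(n,16n/\theta^4)$.

By injectivity, $U$ maps the ball of radius $3W$ into itself, and it is the identity elsewhere. So on the cube $\|x-\mathbf 1\|_\infty\le h_0$ we have $\|V\|_\infty\le h_0$, and therefore $P=\|V\|^2$. For $\|x-\mathbf 1\|>3h_0/4$ we have $F_i(x)=b(x_i,\theta(x_i-1))$, which is not random. Thus a local method for $P$ can be simulated, query for query, by a local method for $\|U\|^2$.

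The function $a\mapsto b(a,\theta(a-1))$ is increasing. Since $\rho$ is nondecreasing, it follows that $P\ge\theta^2h_0^2\ge n\theta^2h^2$ outside the cube. On the other hand, (13) gives

$$\epsilon P(\mathbf 1)<2\epsilon\,n\theta^2h^2\le n\theta^2h^2\beta^{2(m-1)} .$$

Consequently $P(x)\le\epsilon P(\mathbf 1)$ implies $(x-\mathbf 1)/h\in X_{m+1}$. Now (12) follows from (13) and (14). □

**REMARK.** These instances are easy for a method that sees $F$. At the point with $u^l=0$, the sign vector of $F$ is $s^l$. So $m\le\log_2(1/\epsilon)$ evaluations of $F$ locate the exact solution, which is the point with $u^m=-s^m$. Their difficulty is created entirely by the passage to the merit function. In particular, Proposition 2 does not apply to the descent methods of [8, 9], whose directions are computed from $F$, or to Newton's method for $R(x)=0$.

## 4. The Convergence of Two Methods Using Function Values

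In this section $\rho$ satisfies (A) and (B), and constants depend only on $\rho$. Both methods use only values of $p=\sqrt P$, which is $\Lambda$-Lipschitz.

The first method explores a level set on a grid.

**ALGORITHM 1.**

*Step 1.* Choose $x^0\in\mathbb R^n$ and $\epsilon\in(0,1/2]$. Set $k=0$.

*Step 2.* If $P(x^k)\le\epsilon P(x^0)$, stop. Otherwise put $\tau=p(x^k)$ and $h=\tau/(2\Lambda\sqrt n)$, and start a queue containing $x^k$.

*Step 3.* Remove a point from the queue. Evaluate $p$ at those of its $2n$ neighbours in the grid $x^k+h\mathbb Z^n$ that have not yet been visited.

*Step 4.* If one of them has $p\le\tau/2$, call it $x^{k+1}$, increase $k$, and go to Step 2. Otherwise append those with $p\le5\tau/4$ to the queue and go to Step 3.

**PROPOSITION 3.** *Suppose (A) and (B) hold. For every $F\in\mathcal P(n,\kappa)$, differentiable or not, Algorithm 1 is well defined and stops after at most $(C\kappa/n)^n\log(1/\epsilon)$ evaluations.*

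*Proof.* Associate with each grid point the closed cube of side $h$ centred there. On this cube, $p$ differs from its central value by at most $\tau/4$.

By Lemma 2(i), the curve $t\mapsto R^{-1}(tR(x^k))$, $0\le t\le1$, joins the solution to $x^k$ inside $\{p\le\tau\}$. The centres of the cubes that meet this curve form a connected subgraph of the grid, because the centres of all cubes containing any one point do. All these centres have $p\le5\tau/4$, and one has $p\le\tau/4$. Hence $x^{k+1}$ is found before the queue is exhausted.

The cubes of the queued points have disjoint interiors and lie in $\{p\le3\tau/2\}$. By Lemma 2(ii) and the change of variables formula, their number is at most

$$h^{-n}\Big(\frac{3\tau}2\Big)^n\Big(\frac{2\pi e}n\Big)^{n/2}\Big(\frac{13e\kappa}{c_0n}\Big)^n\le\Big(\frac{C\kappa}n\Big)^n .$$

Each queued point costs at most $2n\le2^n$ evaluations. Each outer iteration divides $P$ by at least 4, so there are at most $\log_2(1/\epsilon)$ of them. □

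Let $T(\kappa,\epsilon)$ be the least $T$ with the following property. For every $n$ and every $x^0\in\mathbb R^n$, some local method for $P$ finds a point with $P(x)\le\epsilon P(x^0)$ within $T$ queries, with probability at least $1/2$, for each $F\in\mathcal P(n,\kappa)$.

**PROPOSITION 4.** *Suppose (A) and (B) hold, as they do for $Q$ and $M_\alpha$. There are positive constants $c$, $C$ and $\kappa_0$ such that*

$$e^{c\kappa}\log(1/\epsilon)\le T(\kappa,\epsilon)\le e^{C\kappa}\log(1/\epsilon)\qquad\text{for all }\kappa\ge\kappa_0,\ 0<\epsilon\le1/2 .$$

*The same bounds hold if only continuously differentiable $F$ are admitted.*

*Proof.* For the lower bound, apply Proposition 2 with $q=3/2$ and $n=\lfloor\kappa/C\rfloor$, where $C$ is the constant of that proposition. The upper bound follows from Proposition 3 and the inequality $(t/n)^n\le e^{t}$. □

For comparison, we show that the exponential cost disappears under strong monotonicity, and also under a quantitative smoothness assumption. We use the standard random difference estimate of a smoothed gradient [6, 18]. Below, $L\ge0$ is a parameter and $c_1\in(0,1/2]$ is a sufficiently small constant.

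**ALGORITHM 2.**

*Step 1.* Choose $x^0\in\mathbb R^n$ and $\epsilon\in(0,1/2]$. Set $k=0$ and $\mu=c_0/(4\kappa)$.

*Step 2.* If $P(x^k)\le\epsilon P(x^0)$, stop. Otherwise put

$$x=x^k,\qquad\tau=p(x^k),\qquad r=\frac{c_1\tau}{\kappa(1+L\tau)},\qquad t=\frac{r\mu^2}{(n\Lambda)^3}.$$

*Step 3.* Draw $u$ uniformly from the unit sphere. Put $g=(n/r)(p(x+ru)-p(x))\,u$, and replace $x$ by $x-tg$.

*Step 4.* If $p(x)\le\tau/2$, set $x^{k+1}=x$, increase $k$, and go to Step 2. Otherwise go to Step 3.

**PROPOSITION 5.** *Suppose (A) and (B) hold, $F$ is 1-Lipschitz, and either*

*(i) $F$ is strongly monotone with modulus $n/\kappa$, in which case we take $L=0$; or*

*(ii) $F\in\mathcal P(n,\kappa)$ and $\nabla F$ is $L$-Lipschitz.*

*Then the expected number of evaluations made by Algorithm 2 is at most*

$$Cn^3\kappa^5\big(\log(1/\epsilon)+L\sqrt{P(x^0)}\big).$$

*Proof.* Let $p_r(x)$ and $\bar M$ be the averages of $p$ and $\nabla F$ over the ball of radius $r$ about $x$. We have $\|\bar M\|\le1$ and

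$$\max_id_i(\bar Md)_i\ge\|d\|^2/(2\kappa).$$

In case (i), this holds because strong monotonicity survives averaging. In case (ii), it holds because $\|\bar M-\nabla F(x)\|\le Lr\le1/(2\kappa)$. By (4), all singular values of $D_a+D_b\bar M$ are at least $2\mu$ whenever $D_a,D_b$ satisfy (3).

Let $A(x)$ and $B(x)$ be the vectors whose components are the two partial derivatives of $\rho^2/2$ at $(x_i,F_i(x))$. They are Lipschitz in $x$, with constants depending only on $\rho$. They can be written as $A=D_aR$ and $B=D_bR$, with $D_a,D_b$ satisfying (3). Almost everywhere,

$$\nabla p=(A+\nabla F^TB)/p .$$

Suppose $p(x)>\tau/2$. For small $c_1$, $p$ is positive on the ball, and $A/p$ and $B/p$ differ there from their values at $x$ by at most $Cr/\tau$. Averaging gives

$$\big\|\nabla p_r(x)-(D_a+D_b\bar M)^TR(x)/p(x)\big\|\le Cr/\tau\le Cc_1/\kappa .$$

Hence $\|\nabla p_r(x)\|\ge\mu$ if $c_1$ is small enough.

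The divergence theorem gives $\nabla p_r(x)=(n/r)\,\mathbb E[p(x+ru)u]=\mathbb E\,g$. It follows that $\nabla p_r$ is $(n\Lambda/r)$-Lipschitz. Since also $\|g\|\le n\Lambda$, each execution of Step 3 satisfies

$$\mathbb E\,p_r(x-tg)\le p_r(x)-t\mu^2+\frac{t^2(n\Lambda)^3}{2r}=p_r(x)-\frac{t\mu^2}2 .$$

Now $p_r\ge0$ and $p_r(x^k)\le2\tau$. Summing up to the stopping time, we see that the expected number of executions in one outer iteration is at most

$$4\tau/(t\mu^2)\le Cn^3\kappa^5(1+L\tau).$$

There are at most $\log_2(1/\epsilon)$ outer iterations, and their values of $\tau$ sum to at most $2p(x^0)$. □

**REMARK.** By case (ii), the Jacobians in Proposition 2 must vary exponentially fast somewhere. What fails for uniform $P$-functions is the averaging step: strongly monotone matrices with a given modulus form a convex set, while $P$-matrices do not. Proposition 4 determines the worst case over all dimensions. For a prescribed $n$ and $\kappa$ much larger than $n$, a gap remains between the bounds of Propositions 2 and 3.

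## References

1. J. Baligács, Y. Disser and N. Mosis (2026), Finding the sink of an acyclic unique sink orientation takes superpolynomial time, arXiv:2612.37748.
2. F. Facchinei and C. Kanzow (1997), On unconstrained and constrained stationary points of the implicit Lagrangian, *Journal of Optimization Theory and Applications* **92**, 99–115.
3. F. Facchinei and J. Soares (1997), A new merit function for nonlinear complementarity problems and a related algorithm, *SIAM Journal on Optimization* **7**, 225–247.
4. A. Fischer (1992), A special Newton-type optimization method, *Optimization* **24**, 269–284.
5. A. Fischer (1997), Solution of monotone complementarity problems with locally Lipschitzian functions, *Mathematical Programming* **76**, 513–532.
6. A.D. Flaxman, A.T. Kalai and H.B. McMahan (2005), Online convex optimization in the bandit setting: gradient descent without a gradient, *Proceedings of the 16th ACM–SIAM Symposium on Discrete Algorithms*, 385–394.
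7. D. Gale and H. Nikaido (1965), The Jacobian matrix and global univalence of mappings, *Mathematische Annalen* **159**, 81–93.
8. C. Geiger and C. Kanzow (1996), On the resolution of monotone complementarity problems, *Computational Optimization and Applications* **5**, 155–173.
9. H. Jiang (1996), Unconstrained minimization approaches to nonlinear complementarity problems, *Journal of Global Optimization* **9**, 169–181.
10. H. Jiang and L. Qi (1997), A new nonsmooth equations approach to nonlinear complementarity problems, *SIAM Journal on Control and Optimization* **35**, 178–193.
11. G. Kornowski, S. Padmanabhan and O. Shamir (2024), On the hardness of meaningful local guarantees in nonsmooth nonconvex optimization, arXiv:2409.10323.
12. G. Kornowski and O. Shamir (2021), Oracle complexity in nonsmooth nonconvex optimization, arXiv:2104.06763.
13. M.H. Li, K.W. Meng and X.Q. Yang (2022), Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems, arXiv:2212.02759.
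14. O.L. Mangasarian and M.V. Solodov (1993), Nonlinear complementarity as unconstrained and constrained minimization, *Mathematical Programming* **62**, 277–297.
15. R. Mathias and J.S. Pang (1990), Error bounds for the linear complementarity problem with a P-matrix, *Linear Algebra and its Applications* **132**, 123–136.
16. J.J. Moré and W.C. Rheinboldt (1973), On P- and S-functions and related classes of n-dimensional nonlinear mappings, *Linear Algebra and its Applications* **6**, 45–68.
17. H. Moulin and S. Shenker (1992), Serial cost sharing, *Econometrica* **60**, 1009–1037.
18. A.S. Nemirovski and D.B. Yudin (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley.
19. M.A. Tawhid (2009), An unconstrained optimization technique for nonsmooth nonlinear complementarity problems, *Journal of Inequalities in Pure and Applied Mathematics* **10**, Article 68.
20. J.D. Vaaler (1979), A geometric inequality with applications to linear forms, *Pacific Journal of Mathematics* **83**, 543–553.
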